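# Speed Versus Lipschitz Stability of Deterministic Methods for Three-Operator Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the inclusion $0\in Ax+Bx+Cx$ in an infinite-dimensional Hilbert space, where $A$ is maximal monotone, $B$ is monotone and $L$-Lipschitz, and $C$ is $\beta$-cocoercive. A method is called $K$-stable if its output is a $K$-Lipschitz function of its starting point on every such problem. We determine, up to absolute constants, the best worst-case residual of $K$-stable deterministic methods with Borel decision rules and $N$ calls to each operator. For $K\ge e^{1/N}$, and relative to the initial distance, it equals
$$\max\Big\{\frac1{\beta N},\ \frac LN,\ \frac{L}{\sqrt{N\log K}}\Big\}.$$
The lower bound needs no linear-span, continuity or invariance assumption on the method. Thus the rate $L/N$ forces exponential sensitivity to the starting point. We also show that, for $A=C=0$, no nonexpansive method of this kind has a better guarantee than returning its starting point. An anchored splitting method attains the bound, and the trade-off disappears when $B$ is linear and $K\ge 3/2$.

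**Keywords:** forward–backward–half-forward splitting; inertia and relaxation; nonexpansive operator; oracle complexity; stability

## 1. Introduction

Let $\mathcal H$ be an infinite-dimensional real Hilbert space. We study the problem
$$\text{find } x\in\mathcal H\quad\text{such that}\quad 0\in Ax+Bx+Cx. \tag{1}$$
Here $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone, $B:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, $C:\mathcal H\to\mathcal H$ is $\beta$-cocoercive, $L,\beta>0$, and $\operatorname{zer}(A+B+C)\neq\varnothing$.

Most splitting methods iterate a nonexpansive operator. This is true of the forward–backward and Douglas–Rachford methods [1,2], of Davis–Yin splitting [3], and of the frugal splittings classified in [4]. For such methods, relaxation, inertia and acceleration follow from general fixed point theory, and a perturbation of the starting point is never amplified.

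The operator $B$ breaks this pattern. Tseng's method [5] and the forward–backward–half-forward (FBHF) method of Briceño-Arias and Davis [6] are only quasi-nonexpansive. The same distinction between cocoercive and Lipschitz operators appears in the general framework of [7]. Following Boţ, Sedlmayer and Vuong [8], Zong, Tang and Zhang [9] sought to speed up FBHF by inertia and relaxation:
$$\begin{cases}w_k=z_k+\alpha_k(z_k-z_{k-1}),\\ x_k=J_{\gamma_kA}(w_k-\gamma_k(B+C)w_k),\\ z_{k+1}=(1-\lambda_k)w_k+\lambda_k\big(x_k+\gamma_k(Bw_k-Bx_k)\big).\end{cases} \tag{2}$$
Their estimates compare a trajectory with a solution. Between two trajectories they have only Lipschitz continuity of the underlying operator. This raises two questions. Can a better design restore nonexpansiveness for (1)? If not, how much stability must be given up for a prescribed speed?

Several particular schemes are known to be expansive. Gorbunov, Loizou and Gidel [10] showed this for the extragradient map, and Sanz-Serna and Zygalakis [11] for certain Runge–Kutta methods. Attia and Koren [12] proved that Nesterov's method can be exponentially sensitive to its starting point. Chen, Jin and Yu [13] obtained a trade-off between convergence and stability under replacement of a data sample, which is a different notion. Ryu's impossibility theorems [14] concern the memory of splittings with fixed coefficients. Without a stability requirement, the optimal residual is of order $1/N$ and is attained by anchoring [15–19]. We know of no earlier lower bound on the Lipschitz constant of *every* fast method for (1).

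This paper answers both questions for all deterministic methods with Borel decision rules. Let $\mathcal E(N,K)$ be the best residual, relative to the initial distance, that a $K$-stable method can guarantee with $N$ calls to each operator. Theorem 3 states that
$$\mathcal E(N,K)\asymp\max\Big\{\frac1{\beta N},\ \frac LN,\ \frac{L}{\sqrt{N\log K}}\Big\}\quad(K\ge e^{1/N}),\qquad \mathcal E(N,1)\ge L.$$
For strongly monotone Lipschitz equations with condition number $\kappa$, Theorem 2 shows that halving the error takes order $\kappa+\kappa^2/(1+\log K)$ calls. The familiar $\kappa^2$ of the plain forward method is therefore optimal among methods with bounded $K$.

The main difficulty is that a general method may use line searches, restarts, finite differences or rounding. Proposition 2 reduces every such method to a multi-affine polynomial, in which each evaluation of $B$ has its own slope.

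Section 2 fixes the model and proves two lemmas. Section 3 treats the algorithms, and Section 4 proves the lower bounds. Section 5 discusses composite inclusions, and Section 6 concludes.

## 2. Preliminaries

We use the notation of [1]. In particular, $J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}$, and $P_Z$ is the orthogonal projection onto a subspace $Z$.

An *$N$-call method* receives a starting point $z\in\mathcal H$ and knows the constants of the problem class. It makes at most $N$ calls to each of the oracles
$$(\gamma,w)\mapsto J_{\gamma A}w,\qquad w\mapsto Bw,\qquad w\mapsto Cw,$$
and returns a point $\Phi(z)$. Its queries, its decision to stop and its output are arbitrary Borel functions of $z$ and of the earlier answers. Throughout, $N\ge1$ and $K\ge1$.

- The method is *$K$-stable* if $\Phi$ is $K$-Lipschitz for every instance of (1).
- It is *$\varepsilon$-accurate* if, for every instance and every $z$,
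$$\operatorname{dist}\big(0,(A+B+C)\Phi(z)\big)\le\varepsilon\operatorname{dist}\big(z,\operatorname{zer}(A+B+C)\big).$$
- $\mathcal E(N,K)$ is the infimum of those $\varepsilon$ for which a $K$-stable, $\varepsilon$-accurate $N$-call method exists.

A map $F$ on a Hilbert space has *type $(\nu,\ell)$* if it is $\ell$-Lipschitz and $\langle Fx-Fy,x-y\rangle\ge\nu\|x-y\|^2$ for all $x,y$. For $\eta,r>0$ we use the classical logarithmic cutoff
$$\varphi_{c,r}(x)=\min\Big\{1,\ \max\Big\{0,\ \eta\log\frac r{\|x-c\|}\Big\}\Big\},\qquad\varphi_{c,r}(c)=1 .$$

**Lemma 1.** *Let $F,F_1,\dots,F_n$ have type $(\nu,\ell)$ with $\ell\le1$. Suppose that the closed balls of radius $r$ about $c_1,\dots,c_n$ are disjoint and that $\|F_kc_k-Fc_k\|\le r':=e^{-1/\eta}r$ for all $k$. Then*
$$\tilde F=F+\sum_k\varphi_{c_k,r}\,(F_k-F)$$
*has type $(\nu-3\eta,\ell+3\eta)$. It equals $F_k$ within distance $r'$ of $c_k$, equals $F$ outside the balls, and satisfies $\sup\|\tilde F-F\|\le3r$.*

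**Proof.** We have $\|F_kx-Fx\|\le3\max\{r',\|x-c_k\|\}$, so only the type needs proof. Restrict all maps to a line parametrized with unit speed. They are Lipschitz, hence differentiable almost everywhere. Inside the $k$th ball, $\tilde F'$ is a convex combination of $F'$ and $F_k'$ plus the term $\varphi_{c_k,r}'(F_k-F)$. This term vanishes for $\|x-c_k\|<r'$. Elsewhere its norm is at most $3\eta$, because $|\varphi_{c_k,r}'|\le\eta/\|x-c_k\|$. Integration along the line gives both inequalities. $\square$

A polynomial $P(t_1,\dots,t_N)$ is *multi-affine* if it has degree at most one in each variable. Its *diagonal* is $p(t)=P(t,\dots,t)$.

**Lemma 2.** *Let $P$ be multi-affine with $|P|\le K$ on $\{\mu\pm\mathrm ih\}^N$, where $\mu\in\mathbb R$ and $h>0$. Then, for $s\in\mathbb C$:*

(i) $|p(\mu+s)|\le K(1+|s|^2/h^2)^{N/2}$;

(ii) *if $\mu=0$, $h=1$ and $P(0)=1$, then $|p(s)-1|^2\le(K^2-1)\big((1+|s|^2)^N-1\big)$.*

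**Proof.** Write $P(\mu+hs_1,\dots,\mu+hs_N)=\sum_Ic_I\prod_{j\in I}s_j$. These monomials are orthonormal for the uniform measure on $\{\pm\mathrm i\}^N$, so $\sum_I|c_I|^2\le K^2$. Apply the Cauchy–Schwarz inequality, omitting $I=\varnothing$ for (ii). $\square$

## 3. The Algorithms and Their Sensitivity

We first show that no choice of nonnegative inertia stabilizes (2).

**Proposition 1.** *Let $\alpha_k\ge0$ and $\lambda_k,\gamma_k>0$ be prescribed, and start (2) at $z_0=z_1=z$. The supremum, over all instances of (1), of the Lipschitz constant of $z\mapsto z_{N+1}$ is at least*
$$\prod_{k=1}^N(1+\lambda_k^2\gamma_k^2L^2)^{1/2}.$$

**Proof.** Rescale so that $L=1$, and take $A=C=0$. Let $e$ be a unit vector and let $E\cong\mathbb C$ be a plane orthogonal to $e$. Run (2) from $e$ with $B=a\,\mathrm{Id}$, $0<a<1$. Then $w_k$ and $x_k$ are multiples of $e$ whose coefficients are polynomials in $a$ of degrees $2k-2$ and $2k-1$. Hence these $2N$ points are distinct for all but finitely many $a$.

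Fix such an $a$, and let $\operatorname{Re}t>0$ and $|t|<1$. Using Lemma 1, replace $B$ near each $x_k$ by $a\,\mathrm{Id}+(t-a)P_E$, leaving it unchanged near each $w_k$. For small $\eta$ the new operator is strongly monotone and $1$-Lipschitz. The trajectory from $e$ is unchanged, and a small perturbation of $e$ in $E$ evolves by
$$\hat w_k=\hat z_k+\alpha_k(\hat z_k-\hat z_{k-1}),\qquad \hat z_{k+1}=\big(1-\lambda_k\gamma_kt(1-\gamma_ka)\big)\hat w_k .$$
Let $a\to0$ and $t\to\mathrm i$. In the limit $|\hat z_{k+1}|=(1+\lambda_k^2\gamma_k^2)^{1/2}|\hat w_k|$. By induction $|\hat z_k|\ge|\hat z_{k-1}|$, and therefore $|\hat w_k|\ge|\hat z_k|$. $\square$

The following method also has a Lipschitz bound exponential in $N\gamma^2L^2$, but it obtains a residual of order $1/(\gamma N)$ in return. Put $x_0=z$, $d_0=0$, and for $k\ge0$,
$$\begin{cases}v_k=\frac1{k+1}x_0+\frac k{k+1}x_k,\\ w_k=v_k-\frac k{k+1}d_k,\\ x_{k+1}=J_{\gamma A}(v_k-\gamma(B+C)w_k),\\ d_{k+1}=v_k-x_{k+1}.\end{cases} \tag{3}$$
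This is a variant of the accelerated reflected method of Cai and Zheng [18]. The residual bound below is of a known kind [16–18], and we include a short proof. The point here is to combine it with the stability bound.

**Theorem 1.** *Let $0<\gamma\le\min\{\beta/8,\,1/(32L)\}$. The $N$-call method $\Phi(z)=x_N$ defined by (3) is $\frac{2}{\gamma N}$-accurate and $\exp(5N\gamma^2L^2)$-stable.*

**Proof.** *Accuracy.* For $k\ge1$ let
$$r_k=d_k+\gamma\big((B+C)x_k-(B+C)w_{k-1}\big)\in\gamma(A+B+C)x_k .$$
Put $D_k=kd_k$, $R_k=kr_k$, $S_k=k(x_0-x_k)$, all zero for $k=0$, and $\delta_k=\|D_k-D_{k-1}\|$. By (3),
$$S_k=S_{k-1}+D_k,\qquad k(w_{k-1}-x_k)=D_k-D_{k-1}.$$
Since $\gamma(L+1/\beta)\le1/2$, it follows that $\|R_k-D_k\|\le\delta_k/2$. Moreover,
$$k(k+1)(x_k-x_{k+1})=kD_{k+1}-S_k=(k+1)D_{k+1}-S_{k+1}.$$
Monotonicity of $A+B+C$ therefore gives, for $k\ge1$,
$$\langle R_{k+1}-R_k,D_{k+1}\rangle\le\langle r_{k+1},S_{k+1}\rangle-\langle r_k,S_k\rangle .$$
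Sum these inequalities and use $\langle R_1,D_1\rangle=\langle r_1,S_1\rangle$. For any solution $x^*$,
$$\sum_{k=1}^N\langle R_k-R_{k-1},D_k\rangle\le\langle R_N,x_0-x_N\rangle\le\langle R_N,x_0-x^*\rangle .$$
By summation by parts, the left side equals
$$\tfrac12\|R_N\|^2-\tfrac12\|R_N-D_N\|^2+\tfrac12\sum_{k=1}^N\delta_k^2-\sum_{k=1}^{N-1}\langle R_k-D_k,D_{k+1}-D_k\rangle .$$
This is at least $\frac12\|R_N\|^2$, because $\frac18\delta_N^2+\frac12\sum_{k<N}\delta_k\delta_{k+1}\le\frac12\sum_k\delta_k^2$. Hence $\|R_N\|\le2\|x_0-x^*\|$, as required.

*Stability.* Let hats denote differences between two runs. Let $b$ and $c$ be the differences of $Bw_k$ and of $Cw_k$, and put
$$g=\hat x_{k+1}-\hat w_k=\tfrac k{k+1}\hat d_k-\hat d_{k+1}.$$
The assumptions on $A$, $B$ and $C$ give, respectively,
$$\langle\hat d_{k+1},\hat x_{k+1}\rangle\ge\gamma\langle b+c,\hat x_{k+1}\rangle,$$
$$\langle b,\hat x_{k+1}\rangle\ge\langle b,g\rangle\ge-L(\|\hat x_{k+1}\|+\|g\|)\|g\|,$$
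$$\langle c,\hat x_{k+1}\rangle\ge\beta\|c\|^2+\langle c,g\rangle\ge-\|g\|^2/(4\beta).$$
Expand $\hat v_k=\hat x_{k+1}+\hat d_{k+1}$ and use Young's inequality:
$$\|\hat v_k\|^2\ge(1-8\gamma^2L^2)\|\hat x_{k+1}\|^2+\|\hat d_{k+1}\|^2-\Big(\frac18+2\gamma L+\frac\gamma{2\beta}\Big)\|g\|^2 .$$
The last bracket is at most $1/4$, and $\frac14\|g\|^2\le\frac12\|\hat d_{k+1}\|^2+\frac k{2(k+1)}\|\hat d_k\|^2$. With $\Pi_k=\|\hat x_k\|^2+\frac12\|\hat d_k\|^2$, convexity of $\|\cdot\|^2$ yields
$$(1-8\gamma^2L^2)\Pi_{k+1}\le\frac{\Pi_0+k\Pi_k}{k+1}.$$
By induction, $\Pi_N\le(1-8\gamma^2L^2)^{-N}\Pi_0\le e^{10N\gamma^2L^2}\|\hat x_0\|^2$. $\square$

## 4. Lower Bounds for Deterministic Methods

In Proposition 2 we take $A=C=0$ and $L=1$. Let $\mathcal F_\mu$ be the class of operators on $\mathcal H$ that have type $(\mu,1)$ and possess a zero. For $\mu>0$ the zero of $B\in\mathcal F_\mu$ is unique and is denoted by $x_B$. We write $\Phi_B$ for the output map of a method on the instance $B$, and put
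$$\Omega_\nu=\{t\in\mathbb C:\operatorname{Re}t\ge\nu,\ |t|\le1\}.$$

Reducing linear problems to one-variable polynomials is classical [20,21], as is hiding an instance by a random rotation [22]. Letting the slope vary from one evaluation to the next is familiar from robust control [23]. The new task is to force two runs of an arbitrary method, on one fixed operator, to see prescribed slopes between them.

**Proposition 2.** *Let $0<\mu<1$, $0\le\nu\le\mu$ and $\theta\ge0$. Suppose that an $N$-call method satisfies*

(a) *$\Phi_B$ is $K$-Lipschitz for all $B\in\mathcal F_\nu$;*

(b) *$\|\Phi_B(z)-x_B\|\le\theta\|z-x_B\|$ for all $B\in\mathcal F_\mu$ and $z\in\mathcal H$.*

*Let $X_0$ be a finite-dimensional Euclidean space and $0\ne\xi\in X_0$. Let $M_0$ be linear on $X_0$, with $\|M_0\|<1$ and $\langle M_0x,x\rangle>\mu\|x\|^2$ for $x\neq0$. Then there is a real multi-affine polynomial $P$ in $N$ variables, with diagonal $p$, such that*
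$$P(0)=1,\qquad|P|\le K\ \text{ on }\ \Omega_\nu^N,\qquad\|p(M_0)\xi\|\le\theta\|\xi\|. \tag{4}$$

**Proof.** We run the method against a simulated oracle with finitely many possible records. We then find two nearby runs with the same record, and realize both by a single operator.

*Step 1: the model problem.* Fix $a\in(\mu,1)$ and $R\ge1$. Fix a finite subset $\Delta$ of the interior of $\Omega_\nu$ that contains $a$ and at least one other point. Let $\eta\in(0,1)$ be sufficiently small in terms of these data. Constants in $O(\eta)$ depend only on $N,\mu,\theta$.

Let $M_1$ be diagonal on $\mathbb R^{N+1}$, with distinct entries in $(\mu,1)$. Put
$$X=X_0\oplus\mathbb R^{N+1}\oplus\mathbb R^N,\qquad M=M_0\oplus M_1\oplus a\,\mathrm{Id},$$
$$x^*=(0,R\mathbf 1,0),\qquad z=(\xi,R\mathbf 1,0),\qquad G_0(v)=M(v-x^*)-av .$$
Let $f_1,\dots,f_N$ be the standard basis of the last summand. The values of $G_0$ have no component in that summand. Finally, put
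$$R_1=\|x^*\|+\theta\|\xi\|+1,\qquad R_2=e^{1/\eta}R_1,\qquad\varphi=\varphi_{0,R_2}\ \text{ on }\mathcal H .$$

*Step 2: the simulated oracle.* Let $J=2^N$. Scales $\eta=\rho_0>\dots>\rho_J>0$ will be chosen in Step 3. In each subspace of $X$ fix a finite ordered $\rho_J$-net of its closed ball of radius $R_2$.

Given a linear isometry $U:X\to\mathcal H$, start the method at $Uz$. The simulator stores points $v_1,\dots,v_n$, a map $G_n$, the vectors $y_k=G_n(v_k)$, the subspace $Z_n=\operatorname{span}\{z,y_1,\dots,y_n\}$, and two indices $l_-<l_+$. Initially $n=0$ and $(l_-,l_+)=(0,J)$.

A query $w$ with $\|w\|\ge R_2$ receives the answer $aw$. Otherwise, *round* $w$ to the first nearest point $v$ to $P_{Z_n}U^*w$ in the net of $Z_n$, and let $l=(l_-+l_+)/2$.

- If $\|v-v_k\|<\rho_l$ for some $k\le n$, take the least such $k$ and set $l_+=l$.
- If not, increase $n$ by one, take $k=n$, and set $l_-=l$, $v_k=v$, $r_k=\rho_l$ and
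$$G_k=G_{k-1}+\eta\,(r_k-\|\cdot-v_k\|)_+\,f_k,\qquad y_k=G_k(v_k). \tag{5}$$
This leaves the values at $v_1,\dots,v_{k-1}$ unchanged.

In both cases the answer is
$$aw+\varphi(w)\,Uy_k. \tag{6}$$

The *record* of a run is the list of its rounded queries followed by its rounded output. A vector of norm at least $R_2$ is recorded as $\infty$. The record determines everything that the simulator stores. The number of possible records is finite; call it $m_0$.

The difference $l_+-l_-$ is halved at most $N$ times, so $l_+\ge l_-+1$ at the end. For the final indices put $\rho=\rho_{l_-}$. Then
$$\|v_j-v_k\|\ge\rho\ \ (j\ne k),\qquad\rho\le r_k\le1, \tag{7}$$
and every rounded query lies within $\rho_{l_-+1}$ of the point $v_k$ used to answer it.

*Step 3: the polynomial and the scales.* Let $v_{n+1}$ be the rounded output, or $0$ if the output is recorded as $\infty$. All $v_k$ have norm at most $R_2$, and $\|y_k\|\le3R_2$. The $f_j$-coordinate of $y_k$ is zero for $j>k$ and at least $\eta\rho$ for $j=k$. Hence $z,y_1,\dots,y_n$ are linearly independent. By this triangular structure, their coordinate functionals on $Z_n$ are bounded in terms of $\rho$ and the data of Step 1.

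Since $v_k\in Z_{k-1}$, we may write
$$v_k=c_{k0}z+\sum_{1\le j<k}c_{kj}y_j\qquad(1\le k\le n+1).$$
For $t\in\mathbb C^n$ define
$$u_k(t)=c_{k0}+\sum_{1\le j<k}c_{kj}(t_j-a)u_j(t),\qquad P=u_{n+1}. \tag{8}$$
Each $u_k$ is a real multi-affine polynomial in $t_1,\dots,t_{k-1}$. Let $\pi_t:X\to\mathbb C$ be the real-linear map that vanishes on $Z_n^\perp$ and satisfies
$$\pi_tz=1,\qquad\pi_ty_k=(t_k-a)u_k(t).$$
Then $\pi_tv_k=u_k(t)$ for $k\le n+1$.

Let $t^{(k)}$ be $t$ with $t_k$ replaced by $a$. By (8) and the bound on the coordinate functionals, there is $\Gamma=\Gamma(\rho)\ge1$ such that
$$\|\pi_t\|\le\Gamma,\qquad|P(t)-P(t^{(k)})|\le\Gamma|u_k(t)|\qquad(t\in\Delta^n,\ k\le n). \tag{9}$$
The function $\Gamma(\cdot)$ depends only on the data of Step 1. In particular, it does not depend on the nets or on the other scales. Put
$$\delta=\frac{e^{-1/\eta}\rho}{40\,\Gamma R_2},\qquad\rho^+=\frac{e^{-1/\eta}\delta\eta}{6\Gamma}. \tag{10}$$
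We can now define the scales, without circularity, by $\rho_{l+1}=(\rho_l)^+$.

*Step 4: two nearby runs with the same record.* Regard $\mathbb R^d$ as a subspace of $\mathcal H$, and let $U:X\to\mathbb R^d$ be a uniformly random linear isometry. Some record has probability at least $1/m_0$ for infinitely many $d$. Fix this record, together with its $n,v_k,y_k,G_n,P,\rho,\Gamma,\delta$, and consider only those $d$.

Fix $t\in\Delta^n$ and put $m=2m_0$. Let $Y=X\oplus\mathbb C^m$, viewed as a real Euclidean space, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb C^m$. Define linear isometries $V_j:X\to Y$ by
$$V_jv=(\mathrm{Id}-\delta^2\pi_t^*\pi_t)^{1/2}v+\delta(\pi_tv)e_j .$$
They satisfy $\|V_jv-v\|\le2\delta\Gamma\|v\|$.

Let $W:Y\to\mathbb R^d$ be a uniformly random linear isometry, and perform the $m$ simulations with $U=WV_j$. Each $WV_j$ is uniform, so the expected number of runs with the fixed record is at least $2$. This number never exceeds $m$. Hence, with probability at least $1/m$, two runs have the fixed record.

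We claim that the following holds with probability tending to one as $d\to\infty$. In every run $j$, each query or output $w$ with $\|w\|<R_2$, and its rounding $v$, satisfy
$$\|W^*w-V_jv\|\le2\rho_J. \tag{11}$$
To see this, fix $j$ and an initial segment of a record, with stored subspace $Z$. The event that run $j$ begins with this segment is determined by the restriction of $W$ to $V_jZ$. On that event, so is the next vector $w$. Given this restriction, the image under $W$ of a unit vector orthogonal to $V_jZ$ is uniform on the unit sphere of $\mathbb R^d\cap(WV_jZ)^\perp$. Thus, when $\|w\|<R_2$, the conditional expectation of $\|P_{(V_jZ)^\perp}W^*w\|^2$ is at most
$$\frac{R_2^2\dim Y}{d-\dim Y}.$$
Also, $P_{V_jZ}W^*w=V_jP_Z(WV_j)^*w$ lies within $\rho_J$ of $V_jv$. Markov's inequality and a finite union bound prove the claim.

We may therefore fix $W$ and two runs, labelled $1$ and $2$, that have the fixed record and satisfy (11).

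*Step 5: one operator for both runs.* Assume in addition that
$$t_k=a\quad\text{or}\quad|u_k(t)|\ge\eta/\Gamma\qquad\text{for each }k\le n. \tag{12}$$
Let $E=\mathbb C(e_1-e_2)$, $\bar V=(V_1+V_2)/2$ and $c_k=\bar Vv_k$. The range of $\bar V$ is orthogonal to $E$. On $Y$ define
$$F_0(y)=ay+G_n(P_Xy),\qquad F_k(y)=ay+\bar Vy_k+(t_k-a)P_Ey\quad(1\le k\le n).$$
Since $\pi_ty_k=(t_k-a)\pi_tv_k$, we have
$$F_k(V_jv_k)=aV_jv_k+V_jy_k\qquad(j=1,2). \tag{13}$$

Put $r'=e^{-1/\eta}\rho/4$, so that $2\delta\Gamma R_2=r'/5$. The points $c_k$, $V_1v_k$ and $V_2v_k$ lie within $r'/5$ of $v_k$. By (7), the balls of radius $\rho/4$ about the $c_k$ are disjoint. As $G_n$ is $2$-Lipschitz for small $\eta$,
$$\|F_0c_k-F_kc_k\|\le2\|c_k-v_k\|+\|y_k-\bar Vy_k\|\le r'.$$
Use Lemma 1 to glue each $F_k$ into $F_0$ on the ball about $c_k$.

If $t_k\ne a$, then $\|V_1v_k-V_2v_k\|\ge\sqrt2\,\delta\eta/\Gamma$ by (12). The balls of radius $\delta\eta/(2\Gamma)$ about these two points are therefore disjoint, and they lie within $r'$ of $c_k$. By (13), a second application of Lemma 1 glues in the maps $y\mapsto ay+V_jy_k$ on all these balls. If $t_k=a$, then $V_1y_k=V_2y_k=\bar Vy_k$ and no second gluing is needed.

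The resulting map $F$ satisfies $\sup\|F-F_0\|\le\eta$ and
$$F(y)=ay+V_jy_k\quad\text{whenever}\quad\|y-V_jv_k\|\le3\rho^+\qquad(j=1,2;\ k\le n). \tag{14}$$
Since $\|F_0x^*\|\le\sqrt N\eta$, we also have $\|F(V_1x^*)\|=O(\eta)$. In particular $\|F(0)\|\le R_1$. Define, on $\mathcal H$,
$$Bw=aw+\varphi(w)\,W(F-a\,\mathrm{Id})(W^*w).$$
This is a third application of Lemma 1: it glues $F\oplus a\,\mathrm{Id}$ into $a\,\mathrm{Id}$ about the origin.

The linear maps used in the construction are orthogonal sums of $M$, of $a\,\mathrm{Id}$ and of multiplications by elements of $\Delta$. Their norms are less than $1$ and their monotonicity moduli exceed $\nu$, with margins independent of $\eta$. The terms added in (5) and the three gluings cost at most $(\sqrt N+9)\eta$ in each constant. For small $\eta$ we conclude that $B\in\mathcal F_\nu$, and that $B\in\mathcal F_\mu$ if $t=(a,\dots,a)$.

Let $w$ be a query of run $j\in\{1,2\}$ with $\|w\|<R_2$, answered with index $k$. By (11) and Step 2,
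$$\|W^*w-V_jv_k\|\le2\rho_J+\rho^+\le3\rho^+.$$
So $Bw$ equals the simulated answer (6), by (14). For $\|w\|\ge R_2$ both answers are $aw$. By induction on the queries, the two simulated runs are the true runs on $B$ from $WV_1z$ and $WV_2z$.

*Step 6: accuracy.* Apply Steps 4 and 5 with $t=(a,\dots,a)$. Then $B\in\mathcal F_\mu$ and $\|B(WV_1x^*)\|=O(\eta)$, so $\|x_B-WV_1x^*\|=O(\eta)$. By (b),
$$\|\Phi_B(WV_1z)-WV_1x^*\|\le\theta\|\xi\|+O(\eta).$$
The output thus has norm at most $R_1$, and the fixed record does not end with $\infty$. By (11),
$$\|v_{n+1}-x^*\|\le\theta\|\xi\|+O(\eta).$$

Modulo $\operatorname{span}\{f_1,\dots,f_N\}$ we have $y_k=(M-a\,\mathrm{Id})v_k-Mx^*$. Induction and (8) give, modulo the same subspace,
$$v_{n+1}=p(M)z+q(M)x^*.$$
Here $p$ is the diagonal of $P$, and $q$ is a polynomial with $\deg q\le N$ and $q(0)=0$. The first two components of $v_{n+1}-x^*$ are therefore $p(M_0)\xi$ and $R\,(p+q-1)(M_1)\mathbf 1$. Lagrange interpolation at the $N+1$ eigenvalues of $M_1$ now yields
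$$\|p(M_0)\xi\|\le\theta\|\xi\|+O(\eta),\qquad|P(0)-1|\le c'/R, \tag{15}$$
where $c'$ is independent of $R$, $\Delta$ and $\eta$.

*Step 7: stability.* Let $t\in\Delta^n$ maximize
$$|P(t)|-\eta\,\#\{k:t_k\ne a\}.$$
If $t_k\neq a$, then $|P(t)|-|P(t^{(k)})|\ge\eta$, so (9) implies (12). Apply Steps 4 and 5 with this $t$ and the same record. The two starting points are at distance $\sqrt2\,\delta$. By (11), the two outputs are at distance at least $\sqrt2\,\delta|P(t)|-4\rho_J$. Since $\rho_J\le\delta\eta/6$, assumption (a) gives $|P(t)|\le K+\eta$. By the choice of $t$,
$$|P|\le K+(N+1)\eta\quad\text{on }\Delta^n. \tag{16}$$

Regard $P$ as a polynomial in $N$ variables. Let $R\to\infty$, let $\Delta$ increase to a dense subset of $\Omega_\nu$, and let $\eta\to0$ sufficiently fast. All the sets $\Delta$ contain two fixed points, so (16) bounds the coefficients of the resulting polynomials. By (15) and (16), any limit of them satisfies (4). $\square$

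**Theorem 2.** *Let $0<\mu\le L$, $\kappa=L/\mu$ and $K\ge1$. Consider the equations $Bx=0$ in which $B$ is $\mu$-strongly monotone and $L$-Lipschitz. Suppose that, on each of them, an $N$-call method is $K$-Lipschitz and satisfies $\|\Phi_B(z)-x_B\|\le\frac12\|z-x_B\|$ for all $z$. Then*
$$N\ge\max\Big\{\frac\kappa{32},\ \frac{\kappa^2}{17000\,(1+\log K)}\Big\}.$$
*Conversely, such a method exists with $N=O\big(\kappa+\kappa^2/(1+\log K)\big)$.*

**Proof.** Rescale so that $L=1$. We may assume $\kappa\ge32$. Let $m$ be an integer with $1\le m\le\kappa/32$, and put $r=4m\mu$ and $\zeta_0=1+1/(4m)$. Let $S$ be the shift on $\mathbb R^n$, with $Se_j=e_{j+1}$ and $Se_n=0$. Put
$$M_0=\mu\,\mathrm{Id}+r(\mathrm{Id}-S),\qquad\xi=(\zeta_0\mathrm{Id}-S)^{-1}e_1=\sum_{j=1}^n\zeta_0^{-j}e_j .$$
Since $\zeta_0^{-m}\ge e^{-1/4}>3/4$, we can choose $n$ so large that the part of $\xi$ beyond coordinate $m$ has norm at least $\frac34\|\xi\|$.

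Apply Proposition 2 with $\nu=\mu$ and $\theta=1/2$, and write
$$f(\zeta)=p(\mu+r(1-\zeta))=\sum_jb_j\zeta^j.$$
Then $f(\zeta_0)=p(0)=1$ and $\|f(S)\xi\|\le\frac12\|\xi\|$.

Let $g(\zeta)=\sum_{j\le m}b_j\zeta^j$ and $\tau=\sum_{j>m}|b_j|\zeta_0^j$. Dividing $g(\zeta)-g(\zeta_0)$ by $\zeta_0-\zeta$ shows that
$$g(S)\xi-g(\zeta_0)\xi\in\operatorname{span}\{e_1,\dots,e_m\}.$$
Also $|g(\zeta_0)|\ge1-\tau$ and $\|f(S)-g(S)\|\le\tau$. Hence $\frac12\ge\frac34(1-\tau)-\tau$, that is, $\tau\ge1/7$. In particular $N\ge\deg f>m$. Taking $m=\lfloor\kappa/32\rfloor$ gives $N\ge\kappa/32$.

Since $\mu\pm\mathrm i/2\in\Omega_\mu$, Lemma 2(i) gives $|f|\le Ke^{50Nr^2}$ on the circle $|\zeta|=4$. By Cauchy's estimates and $\zeta_0\le2$,
$$\tfrac17\le\tau\le2^{-m}K\exp(800Nm^2\mu^2). \tag{17}$$
Put $m_*=\lceil2\log_2(7K)\rceil\le7(1+\log K)$. If $m_*\le\kappa/32$, then (17) with $m=m_*$ gives $N\ge\kappa^2/(2400m_*)$. Otherwise $N\ge\kappa/32\ge\kappa^2/(1024m_*)$. This proves the lower bound.

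For the converse with $K\le e$, iterate $\mathrm{Id}-(\mu/L^2)B$, which contracts by the factor $\sqrt{1-\kappa^{-2}}$. For $K>e$, use Theorem 1 with $C=0$ and
$$\gamma=L^{-1}\min\big\{1/32,\ \sqrt{\log K/(5N)}\big\},$$
together with $\|x_N-x_B\|\le\|Bx_N\|/\mu$. $\square$

We can now prove the main result.

**Theorem 3.** *For $N\ge1$ and $K\ge e^{1/N}$, put*
$$\Theta=\max\Big\{\frac1{\beta N},\ \frac LN,\ \frac L{\sqrt{N\log K}}\Big\}.$$
*Then*
$$\frac{\Theta}{400}\le\mathcal E(N,K)\le64\,\Theta .$$
*Moreover, $\mathcal E(N,1)\ge L$ for every $N$. The lower bounds that involve $L$ hold even if the method is required to be stable and accurate only for $A=C=0$.*

**Proof.** The upper bound follows from Theorem 1 with
$$\gamma=\min\Big\{\frac\beta8,\ \frac1{32L},\ \frac1L\sqrt{\frac{\log K}{5N}}\Big\}.$$
For the lower bounds, consider a $K$-stable, $\varepsilon$-accurate $N$-call method, with $\varepsilon>0$.

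*The cocoercive term.* This bound is known [19], and we recall the argument. Take $A=B=0$, $z=0$ and $n=N+1$. We may assume that the method queries $C$ at $w_1,\dots,w_N$ and returns $w_n$. Once $w_k$ is known, choose a unit vector $e_k$ orthogonal to $w_1,\dots,w_k$ and to $e_1,\dots,e_{k-1}$. Define an orthogonal map by $Ue_j=e_{j+1}$ for $j<n$, $Ue_n=-e_1$, and $U=\mathrm{Id}$ on the orthogonal complement of the $e_j$. The operator
$$Cx=(x-Ux-e_1)/(2\beta)$$
is $\beta$-cocoercive. The answer $Cw_k$ depends only on $w_k$ and $e_1,\dots,e_k$, so the construction is consistent. The zero $\frac12\sum_je_j$ has norm $\sqrt n/2$, whereas $\langle Cw_n,\sum_je_j\rangle=-1/(2\beta)$. Hence $\varepsilon\ge1/(\beta(N+1))$.

From now on let $A=C=0$ and $L=1$. On $\mathcal F_\mu$ the method satisfies assumption (b) of Proposition 2 with $\theta=\varepsilon/\mu$. It satisfies (a) with $\nu=0$.

*The case $K=1$.* For any $\mu\in(0,1)$, apply Proposition 2 with $\nu=0$ and a scalar $M_0\in(\mu,1)$. Lemma 2(ii) forces $p\equiv1$, so $\varepsilon/\mu\ge1$. Letting $\mu\to1$ gives $\varepsilon\ge1$.

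*The term $1/N$, and the case $K\ge e$.* Let $K\ge e^{1/N}$. The remaining bounds are trivial if $\varepsilon\ge1/4$, so assume $\varepsilon<1/4$. Theorem 2 with $\mu=2\varepsilon$ gives
$$\varepsilon\ge\frac1{64N},\qquad\varepsilon^2\ge\frac1{68000\,N(1+\log K)}.$$
If $K\ge e$, the second inequality implies $\varepsilon\ge1/(400\sqrt{N\log K})$.

*The case $K<e$.* Put $\sigma=K^2-1\le7\log K$ and $s_0=\frac13\sqrt{\sigma/N}$. Take $s\in(2\varepsilon,1/2]$, and apply Proposition 2 with $\nu=0$, $\mu=2\varepsilon$ and $M_0=s$. We obtain $p(0)=1$, $|p(s)|\le1/2$ and $|p|\le K$ on $\Omega_0$. Since $Ns_0^2\le1$, Lemma 2(ii) gives
$$|p(x)-1|\le x\sqrt{2N\sigma}\qquad(0\le x\le s_0). \tag{18}$$
If $s\le s_0$, it follows that $s\ge1/\sqrt{8N\sigma}$.

Suppose that $s>s_0$. The function $h=K-\operatorname{Re}p$ is nonnegative and harmonic on the disc $|t-1/2|<1/2$, and $h(s_0)\le\sigma$ by (18). The map $t\mapsto t/(1-t)$ sends this disc onto the right half-plane. Harnack's inequality there gives
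$$\frac12\le h(s)\le\frac{s(1-s_0)}{s_0(1-s)}\,h(s_0)\le6s\sqrt{N\sigma}.$$
In both cases $s\ge1/(12\sqrt{N\sigma})$. Letting $s\downarrow2\varepsilon$ yields $\varepsilon\ge1/(64\sqrt{N\log K})$. $\square$

**Remark 1** (Nonexpansive methods). For $A=C=0$, the map $\Phi=\mathrm{Id}$ is nonexpansive and $L$-accurate. Theorem 3 says that no nonexpansive $N$-call method improves on this guarantee, however large $N$ is. The expansiveness of Tseng's method and of FBHF is therefore unavoidable.

**Remark 2** (Speed versus stability). A Lipschitz constant bounded independently of $N$ allows at best the residual order $L/\sqrt N$. A Lipschitz constant polynomial in $N$ allows at best $L/\sqrt{N\log N}$. A residual $O(N^{-s})$ with $1/2<s\le1$ forces $\log K=\Omega(N^{2s-1})$. Method (3) covers this whole range by varying only its step size.

## 5. Composite Monotone Inclusion Problem

The applications in [9] concern the problem
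$$0\in Ax+\Lambda^*Q\Lambda x+Cx, \tag{19}$$
where $Q$ is maximal monotone on a Hilbert space $\mathcal G$ and $\Lambda:\mathcal H\to\mathcal G$ is nonzero, bounded and linear. On $\mathcal H\oplus\mathcal G$, its primal–dual form is an instance of (1) with the operators
$$(x,y)\mapsto Ax\times Q^{-1}y,\qquad(x,y)\mapsto(\Lambda^*y,-\Lambda x),\qquad(x,y)\mapsto(Cx,0).$$
The Lipschitz operator is now linear, with $L=\|\Lambda\|$. The next statement combines the FBHF estimate of [6,9] with Lieder's bound [15]. We record it to show that the trade-off in Theorem 3 is caused by the nonlinearity of $B$.

**Proposition 3.** *Let $B$ in (1) be linear, and let $\gamma=\min\{\beta,1/(2L)\}$. Put*
$$x(w)=J_{\gamma A}(w-\gamma(B+C)w),\qquad Tw=x(w)+\gamma B(w-x(w)),$$
$$w_0=z,\qquad w_{k+1}=\tfrac1{k+2}w_0+\tfrac{k+1}{k+2}Tw_k .$$
*On these instances, $\Phi(z)=x(w_{N-1})$ is $\frac32$-Lipschitz and $\frac6{\gamma N}$-accurate, and it uses at most $2N$ calls to each operator. In particular, this holds for the primal–dual form of (19) whenever (19) has a solution.*

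**Proof.** Let hats denote differences between two inputs. Put $d=\hat w-\hat x$, and let $c$ be the difference of $Cw$. Monotonicity of $A+B$ and linearity of $B$ give $\langle d-\gamma Bd-\gamma c,\hat x\rangle\ge0$. Cocoercivity gives $\langle c,\hat x\rangle\ge-\|d\|^2/(4\beta)$. Hence
$$\|\hat x+\gamma Bd\|^2\le\|\hat w\|^2-\Big(1-\gamma^2L^2-\frac\gamma{2\beta}\Big)\|d\|^2\le\|\hat w\|^2 .$$
So $T$ and $z\mapsto w_{N-1}$ are nonexpansive. The map $x(\cdot)$ is $\frac32$-Lipschitz, because $\mathrm{Id}-\gamma C$ is nonexpansive and $\gamma L\le1/2$.

Every solution $x^*$ is a fixed point of $T$. For a nonexpansive $T$ with a fixed point $x^*$, Lieder's theorem [15] states that the above iteration satisfies $\|w_k-Tw_k\|\le2\|w_0-x^*\|/(k+1)$. Finally, for $x=x(w)$,
$$\gamma^{-1}(w-Tw)+Cx-Cw\in(A+B+C)x .$$
Since $\|w-x\|\le2\|w-Tw\|$, this vector has norm at most $3\|w-Tw\|/\gamma$. $\square$

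## 6. Conclusions

We have determined, up to absolute constants, the optimal trade-off between residual and Lipschitz dependence on the starting point for deterministic methods for (1). The cocoercive operator can be accelerated at no cost in stability, and a linear Lipschitz operator at a bounded cost. A nonlinear Lipschitz operator admits the rate $1/N$ only with an exponentially large Lipschitz constant.

The lower bounds are worst-case statements in infinite dimension. The hard operator depends on the method, and the two starting points are very close, so the results do not address perturbations of a fixed size. We have not treated randomized methods, a fixed finite dimension, or the subclasses in which $B$ is a saddle gradient or $C$ is a gradient.
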